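# How Accurately Tables Are Smoothed under the Order Restriction

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An additive model with nondecreasing effects is fitted, by least absolute values or by least squares, to a table whose cells hold arbitrary numbers of observations. We assume that the model is correct and that the errors are i.i.d. with light tails (and regular at the median, for the $L_1$ fit). For every layout and every true table, the risk is then within constant factors of one plus the minimum cost of a flow. The constants depend only on the error law and the number of factors. For random two-way layouts with continuous margins and bounded means, we deduce a necessary and sufficient condition for consistency. For random layouts whose law dominates a multiple of the product of its margins, we show that the fit has the same order of risk as separate univariate fits, for all monotone effects.

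## 1. Introduction

Let observations $a_1,\dots,a_N$ be classified by $d$ ordered factors, observation $p$ having level $x_j(p)\in\{1,\dots,m_j\}$ of factor $j$. Cells may be empty or replicated. The data are smoothed by choosing nondecreasing effects $f_1,\dots,f_d$ which minimize

$$(P):\quad \sum_{p=1}^N\big|a_p-f_1(x_1(p))-\cdots-f_d(x_d(p))\big|^q,\qquad q=1\text{ or }2 .$$

For a complete two-way table and $q=1$, Chung [1] solved (P) by a dual network flow, following work of Kemperman [2] and Fink [3] on the unrestricted problem. We ask how close the smoothed table is to the true one. The answer turns out to be the value of another flow problem, which for two factors lives on the same network.

For one factor and $q=2$, risk bounds are given by Zhang [4], by Chatterjee, Guntuboyina and Sen [5] and by Bellec [6]. Less is known about the additive isotonic model of Bacchetti [7]. On a complete balanced table the least squares fit separates into univariate fits; see [8]. Mammen and Yu [9] prove first-order equivalence with univariate fits for smooth, strictly increasing effects and a design density bounded away from zero and infinity. Chen and Samworth [10] prove consistency under regularity conditions on the design, and Han and Wellner [11] give oracle inequalities for a shape-restricted additive component. For any convex set, Chatterjee [12] expresses the least squares error through local Gaussian widths, which must then be evaluated. We know of no such evaluation for an arbitrary layout. The difficulty is that large effects of different factors may cancel on the observed cells.

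Our main result, Theorem 2.3, gives the order of the risk for every layout, every true table in the model and both values of $q$, under Condition A or B below on the errors. No logarithmic factors are lost. It has the following consequences.

* With normal errors, least squares is locally minimax up to constants on every layout (Corollary 4.4).
* For i.i.d. two-way designs with continuous margins and bounded means, either fit is consistent exactly when the copula is positive almost everywhere on the antidiagonal. The usual cube-root rate needs no design density (Theorem 5.2).
* If the law of an i.i.d. design dominates a multiple of the product of its margins, the risk has the order of the sum of the univariate risks. The effects may be flat, discontinuous or unbounded (Theorem 6.2).

We measure loss at the observed cells and keep $d$ fixed. We obtain orders of magnitude, not limit laws as in [9].

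The proof counts the steps of an effect with a tree partition of the kind used by Birman and Solomjak [13] and in [14], and then uses standard chaining. The new points are that the same tree produces a cube inside the model, so that the count is sharp, and that the count can be replaced by a separable concave function, whose dual is a flow problem.

## 2. Dual Problem

Throughout, $f=(f_1,\dots,f_d)$ denotes nondecreasing effects and $(Af)_p=\sum_j f_j(x_j(p))$. The vectors $Af$ form a polyhedral cone $K\subset\mathbb R^N$ containing the constants. A function of the levels is also regarded as a vector in $\mathbb R^N$, with Euclidean norm $\|\cdot\|$. Let $n_{ji}\ge1$ be the number of observations at level $i$ of factor $j$. A pair of levels $(i,i+1)$ is called a *gap*, and we put $\nu_{ji}=n_{ji}+n_{j,i+1}$.

We assume $a=\theta+\xi$, where $\theta=Af^0\in K$. The errors $\xi_p$ are i.i.d. and satisfy the condition that corresponds to $q$.

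CONDITION A ($q=1$): $\xi_1$ has median $0$, it has a density bounded above and away from zero near $0$, and $Ee^{c|\xi_1|}<\infty$ for some $c>0$.

CONDITION B ($q=2$): $\xi_1$ is sub-Gaussian, with mean $0$ and positive variance.

Unless otherwise stated, the constants $c,C$ and those in $\lesssim,\gtrsim,\asymp$ depend only on $d$ and the law of $\xi_1$.

Let $\rho(t)=t^2/2$ if $q=2$ or $|t|\le1$, and $\rho(t)=|t|-1/2$ otherwise. Put $\Lambda(h)=\sum_p\rho(h_p)$. Let $\hat\theta$ be any measurable choice of fitted values in (P). The *risk* and the *gain* are

$$R(\theta)=E\Lambda(\hat\theta-\theta),\qquad G=\sum_p|a_p-\theta_p|^q-\sum_p|a_p-\hat\theta_p|^q .$$

The function $\bar\rho(t)=E(|\xi_1-t|^q-|\xi_1|^q)$ equals $t^2$ for $q=2$ and $\int_0^t(2P(\xi_1\le s)-1)\,ds$ for $q=1$. Hence $\bar\rho\asymp\rho$, and $R(\theta)$ has the order of the excess error in predicting a fresh copy of the data.

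Since $\sqrt\rho$ is increasing and concave on $[0,\infty)$, the quantity $\Lambda(h-h')^{1/2}$ is a metric. We shall often use

$$\Lambda(h+h')\le2\Lambda(h)+2\Lambda(h'),\qquad \Lambda(h)\le\tfrac12\|h\|^2,\qquad \Lambda(\lambda h)\le\lambda\Lambda(h)\quad(0\le\lambda\le1).$$

The dual problem is

$$(D):\quad \min\ \tfrac12\|w\|^2-\langle w,\theta\rangle+\sum_{j=1}^d\sum_{i=1}^{m_j-1}\Big(1+\frac{b_{ji}}{\sqrt{\nu_{ji}}}\Big)^{-2}$$

subject to

$$(D\text{-}1):\quad |w_p|\le1\ \text{ for all }p\quad(\text{imposed only when }q=1),$$

$$(D\text{-}2):\quad b_{ji}\ge0,$$

$$(D\text{-}3):\quad \sum_{p:\,x_j(p)=i}w_p=b_{ji}-b_{j,i-1},\qquad b_{j0}=b_{jm_j}=0 .$$

For $d=2$ these are the flows in the network of [1]. Each observation is an arc joining its row to its column, and the $b_{ji}$ flow along the row chain and the column chain. The cost is separable and convex. Let $F(\theta)$ be one plus the value of (D).

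If $\mu_{ji}=f_j(i+1)-f_j(i)$, then (D-3) and summation by parts give

$$\langle w,Af\rangle=-\sum_{j,i}b_{ji}\mu_{ji}.\tag{1}$$

In particular all three terms of the cost are nonnegative. Define

$$\kappa(f)=\sum_j\kappa(f_j),\qquad \kappa(f_j)=\sum_i\min\{1,(\nu_{ji}\mu_{ji}^2)^{1/3}\},$$

$$M=M(\theta)=1+\sup_f\,[\kappa(f)-\Lambda(Af-\theta)].$$

Taking $f=f^0$ shows that $M\ge1$.

LEMMA 2.1. $\frac4{27}F(\theta)\le M(\theta)\le\frac{32}{27}F(\theta)$.

PROOF: We have $-\Lambda(h)=\min_w[\langle w,h\rangle+\frac12\|w\|^2]$, where $w$ is subject to (D-1) only. The function $\kappa$ is concave on the nondecreasing effects, and $\Lambda$ is convex and finite everywhere. By Fenchel duality [15, §31],

$$M-1=\min_w\Big\{\tfrac12\|w\|^2-\langle w,\theta\rangle+\sup_f[\kappa(f)+\langle w,Af\rangle]\Big\}.$$

The inner supremum is infinite unless $\sum w_p=0$. In that case (D-3) defines $b$, and by (1) the supremum is infinite unless (D-2) holds. It then equals $\sum\psi(b_{ji}/\sqrt{\nu_{ji}})$, where

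$$\psi(\beta)=\max_{0\le y\le1}(y^{2/3}-\beta y)=\begin{cases}1-\beta,&\beta\le2/3,\\ 4/(27\beta^2),&\beta\ge2/3.\end{cases}$$

Finally $4/27\le(1+\beta)^2\psi(\beta)\le32/27$. ∎

LEMMA 2.2. *(a) If $t\ge M$ and $\Lambda(Af-\theta)\le t$, then $\kappa(f)\le2M^{1/3}t^{2/3}$.*

*(b) If $B\ge1$ and $\kappa(f)\le B(S+\Lambda(Af-\theta))$ for all $f$, then $M\le1+B^3S$.*

PROOF: For $0<\lambda\le1$ let $f^\lambda=(1-\lambda)f^0+\lambda f$. Its increments are at least $\lambda$ times those of $f$, so

$$\kappa(f^\lambda)\ge\lambda^{2/3}\kappa(f),\qquad \Lambda(Af^\lambda-\theta)\le\lambda\Lambda(Af-\theta).\tag{2}$$

In (a) this gives $\lambda^{2/3}\kappa(f)\le M+\lambda t$, and we take $\lambda=M/t$. In (b) we apply the hypothesis to $f^\lambda$ with $\lambda=B^{-3}$ and obtain $\kappa(f)\le B^3S+\Lambda(Af-\theta)$. ∎

THEOREM 2.3 (Risk Theorem). *Assume Condition A if $q=1$ and Condition B if $q=2$. For every layout and every $\theta\in K$,*

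$$R(\theta)\asymp EG\asymp F(\theta),$$

*and $P(\Lambda(\hat\theta-\theta)\ge t)\le2e^{-ct}$ for all $t\ge CF(\theta)$.*

Thus any feasible flow certifies an upper bound for the risk, and by Lemma 2.1 any $f$ certifies a lower bound. It suffices to prove the theorem with $M$ in place of $F$. This is done in Section 4, after the constructions of Section 3.

## 3. Trees

Fix a factor and drop its index. For an interval $I$ of levels let $|I|=\sum_{i\in I}n_i$. We form a tree whose root is the set of all levels. A node $I$ with at least two levels is split at a weighted median $i$ into consecutive intervals $I^-,\{i\},I^+$ with $|I^\pm|\le|I|/2$. Empty intervals are omitted.

A *subtree* is a possibly empty set of nonsingleton nodes which is closed under taking parents. Its *blocks* are the maximal nodes not belonging to it. They partition the levels. A subtree with $k$ nodes has at most $2k+1$ blocks. Subtrees are binary, so at most $4^k$ of them have $k$ nodes or fewer.

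For nondecreasing $g$ put $\operatorname{osc}_Ig=g(\max I)-g(\min I)$. Call a node $I$ *$\delta$-active* if $|I|(\operatorname{osc}_Ig)^2>\delta^2$. These nodes form a subtree, whose size we denote by $\tau_\delta(g)$. When $\delta=1$ we omit it.

PROPOSITION 3.1. *We have $\kappa(g)\le6\tau(g)+3$, and $\tau_\delta(g)\lesssim\delta^{-2/3}(\tau(g)+1)$ for $0<\delta\le1$.*

PROOF: Let $J$ be a block of the active subtree, so that $\operatorname{osc}_Jg\le|J|^{-1/2}$. By Hölder's inequality the gaps inside $J$ contribute at most $(2|J|)^{1/3}(\operatorname{osc}_Jg)^{2/3}\le2^{1/3}$ to $\kappa(g)$. Each gap between blocks contributes at most $1$. This proves the first bound.

At depth $r$ below $J$ there are at most $2^r$ nonsingleton nodes. They are disjoint, and each has weight at most $2^{-r}|J|$. A $\delta$-active one has oscillation greater than $\delta2^{r/2}|J|^{-1/2}$. So the number of $\delta$-active nodes within $J$ is at most

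$$\sum_{r\ge0}\min\{2^r,\delta^{-1}2^{-r/2}\}\lesssim\delta^{-2/3}.$$

Summing over the blocks and adding the active nodes gives the second bound. ∎

The next proposition moves part of the increase of $g$ to places of our choice.

PROPOSITION 3.2. *Let $\tau(g)\ge1$. There are $k\ge\tau(g)/2$ distinct active nodes $I_l$, disjoint intervals $J_l\subset I_l$ with $|J_l|\ge|I_l|/2$, and a nondecreasing function $g_*$ with the following property. Let each $u_l$ be a nondecreasing function with values in $[0,1]$, equal to $0$ to the left of $I_l$ and to $1$ to the right of $I_l$. Then*

$$g'=g_*+\sum_{l=1}^k\alpha_lu_l,\qquad \alpha_l=\tfrac14|I_l|^{-1/2},$$

*satisfies $\|g'-g\|^2\le k/2$.*

PROOF: Let the $I_l$ be the active nodes with at most one active child. There are fewer active nodes with two active children than with none, so $k\ge\tau(g)/2$. Let $J_l$ be $I_l$ with its active child, if any, removed. It is an interval of weight at least $|I_l|/2$. It consists of blocks which are children of $I_l$, so the $J_l$ are disjoint.

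Weights at least double from an active node to its parent. Hence for each active $I$,

$$\sum_{l:\,I_l\supseteq I}\alpha_l\le\frac{|I|^{-1/2}}{4(1-2^{-1/2})}<|I|^{-1/2}<\operatorname{osc}_Ig.\tag{3}$$

Choose a minimal active node $I'_l\subseteq I_l$. Let $v_l$ equal $(g-g(\min I'_l))/\operatorname{osc}_{I'_l}g$ on $I'_l$, $0$ to its left and $1$ to its right. Put $g_*=g-\sum\alpha_lv_l$. Distinct minimal active nodes are disjoint, so (3) shows that $g_*$ is nondecreasing.

Since $|g'-g|\le\sum\alpha_l1_{I_l}$ and any two nodes are nested or disjoint, (3) also gives

$$\|g'-g\|^2\le2\sum_l\alpha_l|I_l|\sum_{l':\,I_{l'}\supseteq I_l}\alpha_{l'}\le k/2 .\qquad∎$$

PROPOSITION 3.3. *If $t\ge M$ and $\Lambda(Af-\theta)\le t$, then $\tau(f_j)\lesssim M^{1/3}t^{2/3}$ for each $j$.*

PROOF: Let $g=f_j$ and $\tau=\tau(g)\ge1$, and apply Proposition 3.2. Let $s_l$ be the sum of $\nu_i$ over the gaps inside $I_l$ with at least one end in $J_l$. Then $|J_l|\le s_l\le2|I_l|$, so $1/32\le\alpha_l^2s_l\le1/8$. Give $u_l$ the increment $\nu_i/s_l$ at each of these gaps. No term of $\kappa(\alpha_lu_l)$ is truncated at $1$, and therefore

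$$\kappa(\alpha_lu_l)=(\alpha_l^2s_l)^{1/3}\ge32^{-1/3}.$$

A gap is used by at most two indices $l$, and each increment of $g'$ is at least that of $\alpha_lu_l$. Thus $\kappa(g')\ge\tau/14$.

After replacing $f_j$ by $g'$, the value of $\Lambda(Af-\theta)$ is at most $2t+\tau$. Lemma 2.2(a) yields $\tau\le28M^{1/3}(2t+\tau)^{2/3}$. If $\tau\le t$ this is the assertion. If $\tau>t$ it gives $\tau\lesssim M\le M^{1/3}t^{2/3}$. ∎

PROPOSITION 3.4. *Let $0<\lambda\le1$. There are disjoint nonempty sets $S_1,\dots,S_k$ of observations and a vector $h^0$ such that*

$$\lambda^4M\lesssim k\lesssim M,\qquad \Lambda(h^0)\lesssim\lambda^2k,$$

*and $\theta+h^0+\sum z_le_l\in K$ whenever all $|z_l|\le\lambda/12$. Here $e_l=|S_l|^{-1/2}1_{S_l}$, and the constants do not depend on $\lambda$.*

PROOF: If $\lambda^4M\le10d$, take $k=1$, $S_1=\{1,\dots,N\}$ and $h^0=0$.

Otherwise choose $f$ with $\kappa(f)-\Lambda(Af-\theta)\ge M/2$. Lemma 2.2(a) with $t=\max\{M,\kappa(f)\}$ gives $\kappa(f)\le8M$. Let $f'=(1-\lambda^6)f^0+\lambda^6f$. By (2),

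$$\kappa(f')\ge\lambda^4\kappa(f)\ge\lambda^4M/2>5d,\qquad \Lambda(Af'-\theta)\le\lambda^6\kappa(f)\le\min\{\lambda^2\kappa(f'),8M\}.$$

Let $g$ be the component of $f'$ with the largest $\tau$. By Propositions 3.1 and 3.3, $\tau(g)\ge1$ and $\kappa(f')\lesssim\tau(g)\lesssim M$.

Apply Proposition 3.2 with $u_l$ equal to $0$ to the left of $J_l$, to $y_l\in[0,1]$ on $J_l$, and to $1$ to the right of $J_l$. Replace $g$ in $f'$ by $(1-\lambda)g+\lambda g'$. Let $\theta+h^0$ be the resulting element of $K$ when all $y_l=1/2$. Then $\Lambda(h^0)\le2\lambda^2\kappa(f')+\lambda^2k/2\lesssim\lambda^2k$.

Let $S_l$ be the set of observations with level in $J_l$. Varying $y_l$ adds any multiple $z_le_l$ with $|z_l|\le\lambda\alpha_l|J_l|^{1/2}/2$. This bound is at least $\lambda/(8\sqrt2)>\lambda/12$. ∎

## 4. Risk

Put

$$L(h)=\sum_p(|\xi_p-h_p|^q-|\xi_p|^q),\qquad X(h)=\sum_p\bar\rho(h_p)-L(h),$$

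and $B_t=\{h\in K-\theta:\Lambda(h)\le t\}$. The vector $\hat h=\hat\theta-\theta$ minimizes the convex function $L$ on $K-\theta$, and $G=-L(\hat h)\le X(\hat h)$.

We use Dudley's inequality [16, Theorems 8.1.3 and 8.1.6]. Suppose that the increments of a centered process $X$ have sub-Gaussian norm at most a given metric. Let $\mathcal N(\varepsilon)$ be the covering number of the index set and $\mathcal J=\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$. Then $E\sup X\le C\mathcal J$, and $\sup|X(h)-X(h')|\le C(\mathcal J+u\cdot\mathrm{diameter})$ with probability at least $1-2e^{-u^2}$.

PROPOSITION 4.1. *(a) For $t\ge M$ and $u>0$, we have $\sup_{B_t}X\le C(M^{1/6}t^{5/6}+u\sqrt t)$ with probability at least $1-2e^{-u^2}$.*

*(b) For $0<\eta\le1$, we have $E\sup_{B_{\eta M}}X\lesssim\eta^{1/8}M$.*

PROOF: We use the metric $\Lambda(h-h')^{1/2}$. For $q=2$ we have $X(h)=2\langle\xi,h\rangle$, so the increment condition holds up to a constant. For $q=1$ let $\Delta=|s-s'|$. The variable $|\xi_p-s|-|\xi_p-s'|-(|s|-|s'|)$ is bounded in absolute value by $2\min\{\Delta,|\xi_p|\}$. Its square is at most $4\min\{\Delta^2,\Delta|\xi_p|\}$. By Condition A its squared sub-Gaussian norm is $\lesssim\min\{\Delta^2,\Delta\}\lesssim\rho(\Delta)$. Centering and summing over $p$ gives the increment condition.

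Fix $t\ge M$ and $0<\varepsilon\le\sqrt t$. Put $k=M^{1/3}t^{2/3}\in[1,t]$, $y=\sqrt t/\varepsilon$ and $\delta=c_1y^{-3/2}$, where $c_1$ is a small constant. Let $Af-\theta\in B_t$. By Propositions 3.1 and 3.3, the $\delta$-active subtree of each $f_j$ has $\lesssim\delta^{-2/3}k$ nodes and blocks. Replace $f_j$ by its average on each block. This changes $Af$ by a vector of squared norm $\lesssim\delta^{4/3}k\le c_1^{4/3}\varepsilon^2$. For $c_1$ small, the distance moved is at most $\varepsilon/2$.

The approximating vectors lie in at most $e^{Cky}$ affine subspaces, each of dimension at most $Cky$. They are within distance $2\sqrt t$ of $0$. Those in a subspace with direction space $H$ therefore lie in a translate of the symmetric convex body $W=\{v\in H:\Lambda(v)\le16t\}$. Let $\lambda=1/(64y^2)$. By comparison of volumes, $W$ is covered by $(3/\lambda)^{\dim H}$ translates of $\lambda W$, and $\Lambda\le\varepsilon^2/4$ on $\lambda W$. Hence for $B_t$, and up to constants for each of its subsets,

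$$\log\mathcal N(\varepsilon)\lesssim ky\log(192y^2)\lesssim k(\sqrt t/\varepsilon)^{3/2}.$$

For $s\le t$ the set $B_s$ lies in the ball of radius $\sqrt s$ about its point $0$, so its entropy integral is $\lesssim k^{1/2}t^{3/8}s^{1/8}$. Since $X(0)=0$, we obtain (a) from $s=t$, and (b) from $t=M$, $s=\eta M$. ∎

PROPOSITION 4.2. *For $t\ge CM$, $P(\max\{\Lambda(\hat h),G\}\ge t)\le2e^{-ct}$.*

PROOF: Choose $c_0\in(0,1]$ with $\bar\rho\ge c_0\rho$. If $\Lambda(\hat h)\ge t$, some $h$ on the segment from $0$ to $\hat h$ has $\Lambda(h)=t$. By convexity $L(h)\le0$, so $X(h)\ge c_0t$. If $\Lambda(\hat h)<t\le G$, then $\hat h\in B_t$ and $X(\hat h)\ge t$. In both cases $\sup_{B_t}X\ge c_0t$. Apply Proposition 4.1(a) with $u$ a small multiple of $\sqrt t$. ∎

PROPOSITION 4.3. $EG\gtrsim M$.

PROOF: Take the cube of Proposition 3.4 and put $z=\lambda/12$. Each vertex $h=h^0+z\sum\pm e_l$ has $EL(h)\lesssim\Lambda(h)\lesssim\lambda^2k$. Since the $S_l$ are disjoint, the minimum of $L$ over the vertices equals its average over them minus $\frac12\sum_l|Y_l|$, where

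$$Y_l=\sum_{p\in S_l}\big(|\xi_p-h^0_p+\beta_l|^q-|\xi_p-h^0_p-\beta_l|^q\big),\qquad \beta_l=z|S_l|^{-1/2}.$$

Thus $EG\ge\frac12\sum_lE|Y_l|-C\lambda^2k$.

The terms of $Y_l$ are independent, with fourth central moments $\lesssim\beta_l^4$. For $q=2$ each has variance $\gtrsim\beta_l^2$.

For $q=1$ fix $\delta_0>0$ such that $P(\xi_1>2\delta_0)$ and $P(\xi_1<-2\delta_0)$ are positive, and let $\lambda\le\delta_0$. A term with $|h^0_p|\le\delta_0$ equals $2\beta_l$ when $\xi_p>2\delta_0$ and $-2\beta_l$ when $\xi_p<-2\delta_0$. Its variance is therefore $\gtrsim\beta_l^2$. At most $\Lambda(h^0)/\rho(\delta_0)\lesssim\lambda^2k$ of the sets $S_l$ contain an observation with $|h^0_p|>\delta_0$.

So for both $q$ and all small $\lambda$, at least $k/2$ of the variables $Z_l=Y_l-EY_l$ satisfy $EZ_l^2\gtrsim z^2$ and $EZ_l^4\lesssim z^4$. For these, Hölder's inequality gives

$$2E|Y_l|\ge E|Z_l|\ge(EZ_l^2)^{3/2}(EZ_l^4)^{-1/2}\gtrsim z .$$

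Hence $EG\ge c\lambda k-C\lambda^2k$. Fix $\lambda$ small and use $k\gtrsim\lambda^4M$. ∎

PROOF OF THEOREM 2.3: Proposition 4.2 gives the tail bound, together with $R(\theta)\lesssim M$ and $EG^2\lesssim M^2$. By Proposition 4.3, $EG\asymp M$. For the lower bound on the risk, observe that

$$G\le\sup_{B_{\eta M}}X+G\,1\{\Lambda(\hat h)>\eta M\}.$$

Proposition 4.1(b) and the Cauchy–Schwarz inequality give

$$cM\le C\eta^{1/8}M+CM\,P(\Lambda(\hat h)>\eta M)^{1/2}.$$

For a small constant $\eta$ the probability is bounded below, so $R(\theta)\gtrsim M$. ∎

COROLLARY 4.4. *Let $q=2$ and let the errors be standard normal. For any layout and any $\theta\in K$, put $\Theta=\{\theta'\in K:\|\theta'-\theta\|^2\le F(\theta)\}$. The minimax squared error over $\Theta$ and the maximum squared error of least squares over $\Theta$ are both $\asymp F(\theta)$.*

PROOF: For $\theta'\in\Theta$ and all $f$, Lemma 2.2(a) gives

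$$\kappa(f)\le2(M(\theta)+\Lambda(Af-\theta))\lesssim M(\theta)+\Lambda(Af-\theta').$$

By Lemma 2.2(b), $M(\theta')\lesssim M(\theta)$, which proves the upper bound.

For a small constant $\lambda$ the cube of Proposition 3.4 lies in $\Theta$. Under the uniform prior on its vertices, an estimator faces $k\gtrsim M$ independent problems of estimating a mean $\pm\lambda/12$ from one normal observation of variance $1$. Each has a positive constant Bayes risk. ∎

## 5. Two-Way Tables

Let $d=2$ and $N\ge2$. Number the observations in increasing order of their rows. Let $\sigma(p)$ be the rank of observation $p$ in *decreasing* order of the columns. Ties may be broken in any way. Put

$$D_k=\#\{p:\ p\le k<\sigma(p)\},\qquad 1\le k<N .$$

Thus $D_k$ counts the observations among the $k$ lowest by row which are not among the $k$ highest by column.

PROPOSITION 5.1. *Under the assumptions of Theorem 2.3, with $V=\max\theta_p-\min\theta_p$,*

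$$R(\theta)\lesssim1+S,\qquad S=\sum_{k=1}^{N-1}\Big[\frac1{1+D_k}+\Big(\frac V{1+D_k}\Big)^{2/3}\Big].$$

*If each row and each column holds one observation, then also $R(\theta)\gtrsim\#\{k:D_k=0\}$.*

PROOF: Breaking ties enlarges $K$ and so cannot decrease $G$. By Theorem 2.3 we may therefore assume one observation at each level. After adding a constant we may also assume $|\theta_p|\le V/2$.

Write $(Af)_p=g(p)-u(\sigma(p))$, where $g=f_1$ and $u(i)=-f_2(N+1-i)$ are nondecreasing. Let $\Lambda=\Lambda(Af-\theta)$. The function $\chi(t)=\rho((|t|-V/2)_+)$ is convex, so the monotone pairing minimizes its sum:

$$\sum_p\chi(g(p)-u(p))\le\sum_p\chi(g(p)-u(\sigma(p)))\le\Lambda .$$

Writing $g(p)-g(\sigma(p))=[g(p)-u(\sigma(p))]+[u(\sigma(p))-g(\sigma(p))]$, we get

$$\sum_p\rho\big((|g(p)-g(\sigma(p))|-V)_+\big)\le4\Lambda.\tag{4}$$

The same inequality holds for $u$.

Divide the gaps $1,\dots,N-1$ into consecutive windows, a window that starts at $k$ having $\ell=\lfloor D_k/2\rfloor+1$ gaps. It fits because $k+D_k\le N$. Successive values of $D$ differ by at most $1$, so $1+D\le3\ell$ throughout the window. Its share of $S$ is thus $\gtrsim1+(\ell V^2)^{1/3}$.

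A window with $D_k=0$ contributes at most $1$ to $\kappa(g)$. Consider a window with $D_k\ge1$. Let $\mu$ be the increase of $g$ across it and put $y=(\mu-V)_+$. By Hölder's inequality its contribution to $\kappa(g)$ is at most

$$(2\ell\mu^2)^{1/3}\lesssim(\ell V^2)^{1/3}+(\ell y^2)^{1/3}\lesssim(\ell V^2)^{1/3}+1+\ell\rho(y).$$

At least $\lceil D_k/2\rceil\ge\ell/2$ of the intervals $[p,\sigma(p)]$ span the whole window. The function $t\mapsto\rho((t-V)_+)$ is superadditive on $[0,\infty)$. So by (4) the sum of $\ell\rho(y)$ over these windows is at most $8\Lambda$.

Treating $u$ in the same way, we find $\kappa(f)\lesssim S+\Lambda$ for all $f$. Lemma 2.2(b) gives the upper bound.

If $D_k=0$, the first $k$ rows and the first $N-k$ columns partition the observations. Every feasible flow then has $b_{1k}+b_{2,N-k}=0$. So $b_{1k}=0$, and this gap costs $1$ in (D). ∎

Now let the design points $(X_p,Y_p)$ be i.i.d., independent of the errors, with continuous marginal distribution functions $H_1,H_2$. The levels are the observed values. Put

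$$U_p=H_1(X_p),\qquad U'_p=1-H_2(Y_p),\qquad \gamma(u)=P(U_1\le u<U'_1).$$

Then $\gamma(u)$ is the value of the copula at $(u,1-u)$. Write $\bar R_N$ for the risk averaged over the design.

THEOREM 5.2 (Consistency Theorem). *In this setting assume Condition A if $q=1$ and Condition B if $q=2$. Let $\theta_p=f^0_1(X_p)+f^0_2(Y_p)$, with fixed nondecreasing effects, lie almost surely in an interval of length $V<\infty$.*

*(a) $\bar R_N/N\to0$ if and only if $\gamma(u)>0$ for almost every $u\in(0,1)$.*

*(b) If $\gamma(u)\ge\eta\min\{u,1-u\}$ for some $\eta>0$ and all $u$, then*

$$\bar R_N/N\lesssim(V/N)^{2/3}+(\log N)/N,$$

*with a constant that depends also on $\eta$.*

PROOF: Let $u=k/N$ and $k'=\min\{k,N-k\}$. The number $D_k$ differs from $\#\{p:U_p\le u<U'_p\}$ by at most

$$|\#\{p:U_p\le u\}-k|+|\#\{p:U'_p\le u\}-k|.$$

The three counts are binomial with variances at most $k'$. So $E(D_k-N\gamma(u))^2\le9k'$. When $\gamma(u)>0$, Chebyshev's inequality gives

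$$E\frac1{1+D_k}\le\frac2{N\gamma(u)}+\frac{36k'}{(N\gamma(u))^2}.\tag{5}$$

In (b) this is at most $38/(\eta^2k')$. Jensen's inequality and Proposition 5.1 prove (b).

Let $Z$ be the zero set of the continuous function $\gamma$. For each $\varepsilon>0$, (5) tends to $0$ uniformly over the $k$ with $\gamma(k/N)>\varepsilon$. The proportion of the other $k$ has upper limit at most the measure of the closed set $\{\gamma\le\varepsilon\}$. Each term of $S$ is at most $1+V^{2/3}$. Letting $\varepsilon\to0$ proves consistency when $Z$ is null.

For the converse, note that $P(U'_1\le u<U_1)=\gamma(u)$, because both margins are uniform. Using a countable dense subset of $Z$, we see that almost surely no point of $Z$ lies strictly between any $U_p$ and $U'_p$. All but countably many points of $Z$ are limits of $Z$ from both sides. Hence, almost surely, $U_p\in Z$ implies $U'_p=U_p$, and every other observation has its two coordinates on the same side of this value. If $U_p$ has rank $k<N$, this means $D_k=0$. Proposition 5.1 gives $\bar R_N\gtrsim N\operatorname{meas}(Z)-1$. ∎

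The hypothesis of (b) holds with $\eta=1/2$ whenever the copula is at least the independence copula. This includes $X=Y$, where the two effects cannot be separated at all.

EXAMPLE 5.3. Place one observation in each cell $(i,n+1-i)$, $1\le i\le n$, and one more in $(n+1,n+1)$. Let $n\ge2$ and $\theta=0$. If the last observation carries the flow $-T$, then $b_{1i}+b_{2,n-i}=T$ for $1\le i<n$. The cost is therefore at least $T^2/2+(n-1)(1+T)^{-2}$. This order is attained by putting $T/2$ on the first and $n$th observations and $0$ on those between.

For $q=2$ the best choice is $T\asymp n^{1/4}$, so $R\asymp\sqrt N$. For $q=1$ the capacity (D-1) forces $T\le1$, so $R\asymp N$. On these layouts least squares is consistent at $\theta=0$ and the $L_1$ fit is not.

EXAMPLE 5.4. Let $N=2n$. Place observation $p$ in cell $(p,n+1-p)$ with $\theta_p=0$ for $p\le n$, and in cell $(p,3n+1-p)$ with $\theta_p=1$ for $p>n$. This $\theta$ is a row effect with one jump, for which univariate least squares has risk $O(\log N)$ [5].

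However, $\theta=Af$ also for $f_1(i)=f_2(i)=(i-(n+1)/2)/N$, and $\kappa(f)\asymp N^{1/3}$. Since $D_k=\min\{k,N-k\}$, Theorem 2.3 and Proposition 5.1 give $R\asymp N^{1/3}$. The fit pays for the most complicated representation of $\theta$ that the layout allows.

## 6. Comparison with Univariate Fits

Let $d$ be arbitrary again. Suppose that the design points are i.i.d. in $\mathbb R^d$, independent of the errors, and that their law $Q$ and its margins $Q_j$ satisfy

$$Q\ge\eta\,Q_1\otimes\cdots\otimes Q_d\qquad\text{for some }\eta>0.\tag{6}$$

This holds, for example, for a density on a cube which is bounded away from zero and infinity. Atoms are allowed, and the levels are the distinct observed values. In this section constants may depend also on $\eta$.

Let $\mathcal A_j(k)$ be the family of unions of blocks of a subtree of factor $j$, over all subtrees with at most $k$ nodes. We regard its members as sets of observations. It has at most $4^k2^{2k+1}\le32^k$ members for $k\ge1$.

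LEMMA 6.1. *Under (6) there is a random integer $k_0\ge1$ with $Ek_0\le C$ for which the following holds. If $k\ge k_0$ is an integer, $A_i\in\mathcal A_i(k)$ for $i=1,\dots,d$, and $|A_i|\ge N/2$ for all $i\ne j$, then*

$$|A_1\cap\cdots\cap A_d|\ge c|A_j|-Ck .$$

PROOF: It suffices to show that for each $k$ the assertion fails with probability at most $e^{-k}$.

By (6) we may draw each point from the product law with probability $\eta$, and otherwise from a law with the same margins. Let $\Gamma$ be the set of observations of the first kind. For each single $i$, the set $\Gamma$ is independent of the $i$th coordinates. Given these coordinates, $Ee^{-|A\cap\Gamma|}\le e^{-\eta|A|/2}$ for $A\in\mathcal A_i(k)$. By Markov's inequality and a union bound, with probability at least $1-e^{-k}/2$,

$$|A\cap\Gamma|\ge\eta|A|/2-C_1k\qquad\text{for all }i\text{ and all }A\in\mathcal A_i(k).\tag{7}$$

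If $C_1k>\eta N/8$, the assertion is trivial for large $C$. Otherwise (7) gives $|A_i\cap\Gamma|\ge\eta N/8$ for $i\ne j$.

Now condition on $\Gamma$, on the points outside $\Gamma$, and, for each $i$, on the multiset of $i$th coordinates within $\Gamma$. This fixes the trees and determines whether (7) holds. Suppose that it does. For given sets of levels, the sets $A_i\cap\Gamma$ are independent uniform subsets of $\Gamma$ of known sizes.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement [17, Theorem 4]. So for fixed $T\subset\Gamma$, $0<\lambda\le1$ and $i\ne j$,

$$Ee^{-\lambda|T\cap A_i|}\le e^{-\lambda\eta|T|/16}.$$

Applying this $d-1$ times gives

$$E\exp\big(-|\Gamma\cap A_1\cap\cdots\cap A_d|\big)\le\exp\big(-(\eta/16)^{d-1}|A_j\cap\Gamma|\big).$$

Markov's inequality, a union bound over at most $d\,32^{dk}$ choices, and (7) complete the proof. ∎

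Let $R_j$ be the risk of the one-factor fit of $f^0_j$, with the same $q$, after all the other true effects have been subtracted from the data.

THEOREM 6.2 (Oracle Theorem). *Let the design be i.i.d., independent of the errors, and satisfy (6). Assume Condition A if $q=1$ and Condition B if $q=2$. For all $N$ and all real-valued nondecreasing effects $f^0_1,\dots,f^0_d$, the risks averaged over the design satisfy*

$$ER(\theta)\asymp\sum_{j=1}^dER_j .$$

*The constants depend only on $d$, $\eta$ and the error law.*

PROOF: Let $M_j$ be the value of $M$ for the $j$th one-factor problem. Varying only $f_j$ shows that $M\ge M_j$. By Theorem 2.3 this gives the lower bound.

Put $S=k_0+\sum_jM_j$. By Lemma 2.2(b) and Theorem 2.3, the upper bound will follow once we show that every $f$ satisfies

$$\kappa(f)\lesssim S+\Lambda(h),\qquad h=Af-\theta.\tag{8}$$

Let $u_j$ be $f_j-f^0_j$ minus a median of its values over the observations. Then $h=\beta+h'$, where $\beta$ is a constant and $h'=\sum u_j$. Let $u'_j$ be $u_j$ truncated to $[-1,1]$. The function $g_j=f^0_j+u'_j$ is nondecreasing, being the pointwise median of $f^0_j-1$, $f^0_j+u_j$ and $f^0_j+1$. Put

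$$k=k_0+\sum_j\big(\tau(g_j)+\tau(f^0_j)\big).$$

Take the union of the active subtrees of $g_j$ and $f^0_j$. On each of its blocks $J$ the function $u'_j$ varies by at most $2|J|^{-1/2}$. Let $\bar u_j$ be its maximum on each block, and let $r=\sum_j(\bar u_j-u'_j)\ge0$. Then $\|r\|^2\lesssim k$. Each set $\{\bar u_i\ge0\}$ belongs to $\mathcal A_i(k)$ and has at least $N/2$ members.

Consider an observation at which all $\bar u_i\ge0$. If $r<1$ there, then every $u'_i>-1$, so $u_i\ge u'_i$ and $h'\ge\bar u_j-r\ge-r$ for each $j$. Whether or not $r<1$, it follows that at such an observation

$$\bar u_j\le\min\{1,|h'|\}+r,\qquad \min\{1,\beta\}\le\min\{1,|h|\}+r.\tag{9}$$

Suppose $\beta\ge0$. By Lemma 6.1 there are at least $cN/2-Ck$ such observations. Squaring and summing the second inequality of (9) gives $N\min\{1,\beta^2\}\lesssim\Lambda(h)+k$. For $\beta<0$ the same follows by using minima on the blocks. Therefore

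$$\sum_p\min\{1,(h'_p)^2\}\lesssim\Lambda(h)+k .$$

Next fix $j$ and $0<y<1$. Apply Lemma 6.1 with $A_j=\{\bar u_j>y\}$ and $A_i=\{\bar u_i\ge0\}$ for $i\ne j$. By the first inequality of (9),

$$c\,\#\{\bar u_j>y\}-Ck\le\#\{\min\{1,|h'|\}+r>y\}.$$

Multiplying by $2y$ and integrating gives $\|(u'_j)_+\|^2\le\|(\bar u_j)_+\|^2\lesssim\Lambda(h)+k$. The negative part is treated with minima on the blocks. Hence

$$\|g_j-f^0_j\|^2=\|u'_j\|^2\lesssim\Lambda(h)+k.\tag{10}$$

Now apply Proposition 3.3 in the $j$th one-factor problem, to both $g_j$ and $f^0_j$. With (10) it gives $k\lesssim S^{1/3}(S+\Lambda(h)+k)^{2/3}$, and thus $k\lesssim S+\Lambda(h)$.

Finally, $f_j$ and $g_j$ have equal increments except at gaps adjacent to a level where $|u_j|>1$. There are at most $\|u'_j\|^2$ such levels. By Proposition 3.1 and (10),

$$\kappa(f_j)\le\kappa(g_j)+2\|u'_j\|^2\lesssim k+\Lambda(h)\lesssim S+\Lambda(h).$$

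Summing over $j$ proves (8). ∎
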